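# When Gradient Adaptation Supplies Its Own Finite Excitation in Single-Input Combined Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combined model reference adaptive control assumes that a regressor containing the state and the control input becomes finitely exciting. Until then the loop is driven by the gradient law alone. This work asks whether that law produces the excitation by itself, for controllable single-input plants with matched uncertainty and exact measurements. For linear plants with step, polynomial or sinusoidal commands, every initial condition obeys a dichotomy: either the adaptive gains never move, or the regressor is finitely exciting on every interval. With its sampling thresholds set to zero, the combined controller therefore tracks exponentially from every initial condition, with no excitation assumption and no probing signal. An explicit polynomial example shows that the dichotomy fails for nonlinear plants. However, suppose that the nonlinearities are analytic and linearly independent of each other and of the state, the order is at least two, and the command is analytic, of polynomial growth and initially nonzero. Then excitation can fail only on a proper algebraic set of initial gains.

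## 1. Introduction

Gradient adaptation drives the tracking error to zero, but the gains reach their ideal values only under further conditions (Ioannou and Sun, 1996). The classical condition is persistent excitation. Boyd and Sastry (1986) made it checkable before the experiment by relating it to the spectrum of the command.

Memory-based designs need only finite excitation (FE) (Chowdhary et al., 2013; Roy et al., 2018). In the combined controller of Patel and Maity (2025), a Gram–Schmidt algorithm records independent samples of the filtered regressor and recovers the plant. Afterwards the errors decay at a rate that does not depend on the excitation level. The FE condition is their Assumption 3. It can be monitored online, but nothing in the design says that it will ever hold.

There is reason for doubt. The control effectiveness is unknown, so the regressor contains the input $u$, and the controller forms $u$ as a linear combination of the other entries and the command. With constant gains and a zero command, FE is impossible. A step contributes only one spectral line. Nevertheless, the simulations of Patel and Maity (2025) use a step and obtain FE.

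Existing guarantees put the richness in from outside. Willems et al. (2005) assume an exciting input, and Musavi et al. (2026) rely on random inputs and disturbances to identify analytic systems. Closed-loop identifiability can be obtained by shifting between prescribed regulators (Gustavsson et al., 1977) or by using a sufficiently complex one (Gevers et al., 2009). The closest work in model reference control is by Wang et al. (2025, 2026). Their discrete-time design switches to a rank-increasing input until the data are informative. Their continuous-time design assumes a condition on the data that is weaker than full rank. Padoan et al. (2016) give a rank test for signals generated by autonomous systems, but do not address whether an adaptive loop passes it. To our knowledge, it has not been determined when the unmodified gradient loop is finitely exciting.

We obtain three results.

1. For a linear plant and a step, polynomial or sinusoidal command, any motion of the gains implies FE on every interval (Theorem 1). No initial condition is excluded. Exponential tracking follows without an excitation assumption (Corollary 1).
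2. For analytic nonlinear plants, FE holds for almost every initial gain, under explicit conditions on the command and the initial state (Theorem 2).
3. The words "almost every" cannot be removed, even for a cubic regressor and moving gains. For the benchmark of Patel and Maity (2025), however, a nonzero step gives FE from every initial plant state and gain, provided the reference model starts at rest (Section 5).

The proofs rest on one observation: if the input can be reproduced by constant gains, then the adaptive gains move on a sphere. A related orthogonality was used by Becker et al. (1985) to study the limits of stochastic gradient regulators. Theorem 2 also uses a boundary-layer expansion of the standard kind (Kokotović et al., 1986), whose required properties we derive.

*Section 2* fixes the terminology and *Section 3* the closed loop. *Section 4* proves the results, *Section 5* works out two examples, and *Section 6* concludes.

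## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $D=d/dt$. Analytic means real analytic. A function is analytic on a closed interval if it is analytic on a neighbourhood of that interval.

**Definition 1.** A signal with values in $\mathbb R^q$ is *finitely exciting* on an interval if its values at some $q$ instants of the interval form an invertible matrix.

Equivalently, its components are linearly independent functions on the interval. For an analytic signal, this does not depend on the interval. It holds exactly when some $q\times q$ minor of the array of Taylor coefficients at $t=0$ is nonzero.

**Definition 2.** An *exponential polynomial* is a finite sum of terms $Ct^ke^{at}\cos(\omega t+\vartheta)$. It is *tempered* if every term has $a\le0$.

Steps, polynomials and sums of sinusoids are tempered.

**Lemma 1.** *An exponential polynomial that is square integrable on $[0,\infty)$ decays exponentially. One that is bounded on $\mathbb R$ and converges as $t\to+\infty$ is constant.*

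*Proof.* Write the function as $\sum t^ke^{at}p_{a,k}(t)$, where the $p_{a,k}$ are nonzero trigonometric polynomials. Each $p_{a,k}^2$ has positive mean. The dominant pair $(a,k)$ at $+\infty$ gives the first claim. The dominant pairs at $\pm\infty$ show that a function bounded on $\mathbb R$ has only the term $(a,k)=(0,0)$. A convergent trigonometric polynomial is constant. ∎

## 3. Problem Formulation

Consider the plant and the reference model

$$\dot x=Ax+bk_p\big(u+\theta^\top\phi(x)\big),\qquad \dot x_r=A_rx_r+b_rr, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R$ and $\phi:\mathbb R^n\to\mathbb R^p$. The quantities $A$, $k_p\neq0$ and $\theta$ are unknown, while $b$ and the sign of $k_p$ are known. The plant is called *linear* when $p=0$.

**Assumption 1.** The pair $(A,b)$ is controllable, $A_r$ is Hurwitz, and $A+bk_pk_x^\top=A_r$, $bk_pk_r=b_r$ for some $k_x,k_r$.

**Assumption 2.** The map $\phi$ is analytic on $\mathbb R^n$, and the functions $x_1,\dots,x_n,\phi_1,\dots,\phi_p$ are linearly independent.

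Without this independence, no trajectory could be finitely exciting.

Let $A_r^\top P+PA_r=-Q$ with $P,Q$ positive definite, and put

$$e=x-x_r,\qquad c=\operatorname{sgn}(k_p)Pb,\qquad \varepsilon=c^\top e,\qquad \psi=\big(x,\ r,\ -\phi(x)\big).$$

The gains $\hat K=(\hat k_x,\hat k_r,\hat\theta)$ have the ideal value $K=(k_x,k_r,\theta)$. We write $\tilde K=\hat K-K$ and $\chi=(e,\tilde K)$. The *gradient loop* is (1) with

$$u=\hat K^\top\psi,\qquad \dot{\hat K}=-g\,\varepsilon\psi, \tag{2}$$

where $g>0$ is the adaptation gain. Patel and Maity (2025) take $g=1$. We shall write

$$\hat K(t)=\hat K(0)+gZ(t),\qquad Z(t)=-\int_0^t\varepsilon\psi. \tag{3}$$

The objective is to decide when the regressor

$$\varphi=\big(x,\ u,\ \phi(x)\big)\in\mathbb R^q,\qquad q=n+1+p,$$

is finitely exciting along the gradient loop. If $r$ is analytic, so are all closed-loop signals, and the interval need not be specified.

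## 4. Main Results

We begin with the known facts. The *combined controller* has $g=1$. It filters $\varphi$ by $\dot\varphi_f=f(\varphi-\varphi_f)$, with $f>0$ and $\varphi_f(0)=0$. It runs (2) until it has recorded $q$ independent values of $\varphi_f$, at some time $t_q$. These values and the filtered state determine the plant. From then on the controller adds $-|k_p|\|b\|^2\tilde K$, which is now computable, to $\dot{\hat K}$.

**Proposition 1** (Ioannou and Sun, 1996; Patel and Maity, 2025). *Along the gradient loop,*

$$V=e^\top Pe+g^{-1}|k_p|\|\tilde K\|^2\quad\text{satisfies}\quad \dot V=-e^\top Qe. \tag{4}$$

*Hence the solution exists for all $t\ge0$, $\chi$ is bounded, and $e$ is square integrable. If $r$ is bounded, then $e\to0$. Under the combined controller, if $t_q<\infty$, then*

$$\|\chi(t)\|\le\alpha e^{-\kappa(t-t_q)}\|\chi(0)\|,\qquad t\ge0, \tag{5}$$

*where*

$$\kappa=\frac{\min\{\lambda_{\min}(Q),\,2k_p^2\|b\|^2\}}{2\max\{\lambda_{\max}(P),|k_p|\}},\qquad \alpha^2=\frac{\max\{\lambda_{\max}(P),|k_p|\}}{\min\{\lambda_{\min}(P),|k_p|\}}.$$

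The next lemma gives the geometric meaning of a loss of excitation.

**Lemma 2.** *Let $\varepsilon,\psi$ be any continuous signals and let $Z=-\int_0^t\varepsilon\psi$. If $(C+dZ)^\top\psi\equiv0$ for a constant vector $C$ and a scalar $d$, then $\|C+dZ\|$ is constant. In particular, if $u\equiv K_0^\top\psi$ along the gradient loop for a constant $K_0$, then $\|\hat K-K_0\|$ is constant.*

*Proof.* We have $D\|C+dZ\|^2=-2d\varepsilon\,(C+dZ)^\top\psi=0$. For the second claim, take $C=\hat K(0)-K_0$ and $d=g$. ∎

### 4.1 A Dichotomy for Every Initial Condition

**Theorem 1.** *Let Assumption 1 hold, let $\phi$ be polynomial or absent, and let $r$ be a tempered exponential polynomial. For every $g>0$ and every initial condition of the gradient loop, at least one of the following holds.*

1. *The gains $\hat K$ are constant on $[0,\infty)$.*
2. *The signal $(x,\ u+\theta^\top\phi(x))$ is finitely exciting on every interval.*

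*In particular, for a linear plant, $\varphi$ is finitely exciting on every interval unless the gains never move.*

*Proof.* Put $\nu=u+\theta^\top\phi(x)$ and suppose that the second alternative fails. By analyticity, $a^\top x+a_0\nu\equiv0$ on $[0,\infty)$ for some $(a,a_0)\ne0$.

We first show that $\nu\equiv k^\top x$ for a constant vector $k$. This is clear if $a_0\neq0$. Otherwise, controllability gives a least $j$ with $a^\top A^jb\ne0$. Differentiating $a^\top x\equiv0$ a total of $j+1$ times yields

$$a^\top A^{j+1}x+(a^\top A^jb)k_p\nu\equiv0,$$

which has the required form.

Thus $\dot x=(A+bk_pk^\top)x$, and the components of $x$ are exponential polynomials. So are those of $x_r$. Exponential polynomials are closed under products and integration, so $e$, $\psi$ and $\hat K$ have such components too. We extend all of them to $\mathbb R$ by their formulas.

Next, $u\equiv K_0^\top\psi$ with $K_0=(k,0,\theta)$. By Lemma 2, $\|\hat K-K_0\|^2$ is constant on $[0,\infty)$. Being an exponential polynomial, it is constant on $\mathbb R$. Hence every component of $\hat K$ is bounded on the whole line.

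Finally, $e$ is square integrable, so it decays exponentially by Lemma 1. The signals $r$ and $x_r$ grow at most polynomially, and therefore so does $\psi$. Thus $\dot{\hat K}=-g\varepsilon\psi$ is integrable on $[0,\infty)$ and $\hat K$ converges. By Lemma 1, $\hat K$ is constant. ∎

**Remark 1.** For a linear plant and constant $r$, the theorem yields a complete classification. Suppose the gains are constant and put $F=A+bk_p\hat k_x^\top$. Then $u=\hat k_x^\top x+\hat k_rr$ and $\dot x=e^{Ft}\dot x(0)$. The components of $(x,1)$ are independent exactly when those of $\dot x$ are. Hence FE fails if and only if the gains are constant and either $\hat k_rr=0$ or the pair $(F,\dot x(0))$ is uncontrollable.

**Remark 2.** The dichotomy has a quantitative form. Fix $A_r,b,b_r,Q,g$ and $T>0$. Let a linear plant, a constant command and the initial condition range over a compact set of values of $(k_x,k_p,r,x(0),x_r(0),\hat K(0))$ with $k_p\neq0$. There are constants $c_0,N>0$ such that, on this set,

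$$\det\int_0^T\varphi\varphi^\top\ \ge\ c_0\Big(\int_0^T\|\dot{\hat K}\|^2\Big)^N .$$

Indeed, the determinant and the integral on the right are analytic in the listed data. By Theorem 1, the second vanishes wherever the first does. The Łojasiewicz inequality (Bierstone and Milman, 1988) gives such a bound on compact sets for any two analytic functions with this property. We do not estimate $c_0$ or $N$.

### 4.2 Analytic Nonlinear Plants

For $p>0$, Theorem 1 does not exclude relations that involve $\phi(x)$ in other ways, and Section 5.2 shows that they occur. A designer can nevertheless avoid them by drawing the initial gains at random.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $r$ be analytic on $[0,\infty)$ with at most polynomial growth. Fix the plant and the states $x(0),x_r(0)$. Let $\mathcal B_g$ be the set of initial gains $\hat K(0)\in\mathbb R^q$ for which $\varphi$ is not finitely exciting.*

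1. *Suppose $n\ge2$, and either $r(0)\ne0$ or $x(0)$ is not a multiple of $b$. Then $\mathcal B_g$ is a proper algebraic subset of $\mathbb R^q$ for every $g>0$.*
2. *Suppose only that $x(0)\neq0$ or $r\not\equiv0$. Then the same holds for all but finitely many $g>0$.*

A proper algebraic subset is closed and has measure zero. When $\phi(0)=0$, the hypothesis of the second part is necessary, since otherwise $x\equiv0$.

Repeated differentiation of (1) and (2) shows that the Taylor coefficients of $\varphi$ at $t=0$ are polynomials in $(g,\hat K(0))$. Hence $\mathcal B_g$ is algebraic, and it suffices to find one initial gain outside it. We are free to choose that gain to be destabilizing.

Let

$$\mathcal N=\{C\in\mathbb R^q:\ C^\top(x,r(t),-\phi(x))=0\ \text{ for all }x\text{ and }t\}$$

be the space of trivial relations. If $\varphi$ is not finitely exciting, then

$$(C+dZ)^\top\psi\equiv0\quad\text{for some }(C,d)\ne0\text{ with }C\perp\mathcal N. \tag{6}$$

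To see this, insert (3) into a relation $a_x^\top x+a_uu+a_\phi^\top\phi\equiv0$. This gives $C=(a_x,0,-a_\phi)+a_u\hat K(0)$ and $d=ga_u$. If $d=0$, then $C\notin\mathcal N$ by Assumption 2. Projecting $C$ onto $\mathcal N^\perp$ gives (6).

By controllability there are coordinates $\xi$, with $x=M\xi$, in which

$$\dot\xi_i=\xi_{i+1}\ (i<n),\qquad \dot\xi_n=\ell^\top\xi+u+\theta^\top\phi(x).$$

The last column of $M$ is $bk_p$. Let $m\in\{n-1,n\}$, $m\geq 1$, and put $z=(\xi_1,\dots,\xi_m)$. A *test motion of order $m$* is the solution of

$$\pi(D)\bar y=\beta r,\qquad \bar z(0)=z(0),\qquad \bar z=(\bar y,\dots,\bar y^{(m-1)}),$$

where $\pi(\lambda)=\lambda^m+\sum_{j<m}\pi_j\lambda^j$ and $\beta\in\mathbb R$. Put $\bar x=M(\bar y,\dots,\bar y^{(n-1)})$, and form $\bar\varepsilon,\bar\psi,\bar Z$ with $\bar x$ in place of $x$. For $m=n-1$, also put

$$s=\xi_n+\sum_{j<m}\pi_j\xi_{j+1}-\beta r. \tag{7}$$

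**Lemma 3.** *Let $\mathcal H$ be a finite-dimensional space of analytic functions on $\mathbb R^m$ that contains the constants. Suppose that $z(0)\ne0$ or $r\not\equiv0$. Then $\pi$ and $\beta$ can be chosen so that:*

(a) *if $h(\bar z)+\rho r\equiv0$ with $h\in\mathcal H$ and $\rho\in\mathbb R$, then $h$ is constant;*

(b) *$\bar Z$ is unbounded on $[0,\infty)$;*

(c) *if $m=n-1$, and $z(0)\ne0$ or $r(0)\neq0$, then $s(0)\ne0$.*

*Proof.* Take the roots $\lambda_1,\dots,\lambda_m$ of $\pi$ positive and rationally independent, with

$$c^\top M(1,\lambda_i,\dots,\lambda_i^{n-1})^\top\ne0\quad\text{for all }i. \tag{8}$$

These conditions exclude only a null set of positive roots. Let $\Pi_i(\lambda)=\pi(\lambda)/(\lambda-\lambda_i)$. The modal variables $\zeta_i=\Pi_i(D)\bar y$ are linear coordinates for $\bar z$, and they satisfy $\dot\zeta_i=\lambda_i\zeta_i+\beta r$.

*Case $z(0)\ne0$.* Take $\beta=0$. Each $\zeta_i(0)$ is a nonzero polynomial in the roots, because it is a nontrivial combination of elementary symmetric polynomials of distinct degrees. The same is true of $s(0)$ when $m=n-1$. Choose the roots so that none of these numbers vanishes. This gives (c).

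Now $\zeta_i=\zeta_i(0)e^{\lambda_it}$ on all of $\mathbb R$. Let $h$ be nonconstant and expand it at the origin. Distinct monomials in $\zeta$ have distinct exponential rates, so

$$h(\bar z(t))-h(0)\sim a\,e^{\omega t}\quad(t\to-\infty),\qquad a\ne0,\quad\omega\ge\min_i\lambda_i .$$

A relation $h(\bar z)+\rho r\equiv0$ would thus force $\rho\ne0$. It would also force $r$ to extend analytically to $\mathbb R$ and to approach a limit at $-\infty$ at the exact rate $\omega$. If $r$ has such a rate, the rate depends on $r$ alone, and we choose all the roots larger than it. This proves (a).

*Case $z(0)=0$, $r\not\equiv0$.* The Laplace transform $\hat r$ is analytic and not identically zero on $(0,\infty)$. Choose the roots with $\hat r(\lambda_i)\ne0$. Then $\bar z=\beta z^1$, where $z^1$ has modal variables $e^{\lambda_it}(\hat r(\lambda_i)+o(1))$ as $t\to+\infty$. Every nonconstant polynomial in $z^1(t)$ has a single dominant monomial and therefore grows exponentially.

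Gaussian elimination on Taylor series gives a basis $1,h_1,\dots,h_L$ of $\mathcal H$ such that $h_j(0)=0$ and the lowest-order homogeneous parts $p_j$ of the $h_j$ are linearly independent. Let $d_j=\deg p_j$. Since $r$ grows at most polynomially, the functions $p_j(z^1(t))$ are linearly independent modulo $\operatorname{span}\{1,r\}$. This independence is witnessed by a nonzero determinant at finitely many instants. Moreover,

$$\beta^{-d_j}h_j(\beta z^1(t))\to p_j(z^1(t))\qquad(\beta\to0).$$

So the functions $h_j(\bar z)$ are independent modulo $\operatorname{span}\{1,r\}$ for all small $\beta\ne0$, which is (a). If $m=n-1$ and $r(0)\ne0$, then $s(0)=\xi_n(0)-\beta r(0)$ is nonzero for all small $\beta\neq0$, which is (c).

*Proof of (b).* In both cases, let $\lambda$ be the largest root. There is $a\ne0$ with $\bar y^{(j)}=(a\lambda^j+o(1))e^{\lambda t}$ for $0\le j\le m$ as $t\to+\infty$. By (8), $c^\top\bar x$ grows exponentially, whereas $x_r$ grows at most polynomially. The first $n$ components $\bar Z_x$ of $\bar Z$ therefore satisfy

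$$c^\top\bar Z_x(t)=-\int_0^t(c^\top\bar x)(c^\top\bar x-c^\top x_r)\longrightarrow-\infty .\qquad ∎$$

*Proof of Theorem 2, part 2.* Apply Lemma 3 with $m=n$ and $\mathcal H=\operatorname{span}\{1,x,\phi\}$. Take $\hat\theta(0)=\theta$, and choose $\hat k_x(0),\hat k_r(0)$ so that the closed loop reads

$$\pi(D)\xi_1=\beta r+gZ^\top\psi .$$

At $g=0$ its solution is the test motion. Suppose that (6) holds there. Lemma 2 and (b) give $d=0$. Then (a) gives $C\in\mathcal N$, so $C=0$, a contradiction.

Consider the function $Z^\top\psi$ together with the functions $C^\top\psi$, where $C$ runs over a basis of $\mathcal N^\perp$. We have shown that they are independent at $g=0$. Their Taylor coefficients are polynomials in $g$, so some maximal minor is a nonzero polynomial in $g$. Outside its finitely many roots, (6) is impossible. ∎

Part 1 is harder because $g$ is fixed. We make the initial gains large instead. The motion then splits into a fast layer and a slow test motion, and we show that any linear relation must hold on the whole cylinder that these two generate.

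*Proof of Theorem 2, part 1.* Let $m=n-1$. Since $\operatorname{span}\{1,x,\phi\}$ is finite dimensional, there are finitely many heights $\eta_j$ such that only its zero element vanishes on all the hyperplanes $\xi_n=\eta_j$. Let $\mathcal H$ be spanned by the restrictions of its elements to these hyperplanes, viewed as functions of $z$.

We have $z(0)\neq0$ exactly when $x(0)$ is not a multiple of $b$. So Lemma 3 provides $\pi$ and $\beta$ satisfying (a), (b) and (c).

*Step 1: two time scales.* For $\mu>0$, take $\hat\theta(0)=\theta$ and choose the remaining initial gains so that

$$\dot\xi_n=-s/\mu+gZ^\top\psi,$$

with $s$ as in (7). Use $Y=(t,z,Z)$ and $s$ as coordinates, and put $\tau=t/\mu$. The closed loop becomes

$$\frac{dY}{d\tau}=\mu H(Y,s),\qquad \frac{ds}{d\tau}=-s+\mu G(Y,s). \tag{9}$$

The maps $H,G$ and the initial data do not depend on $\mu$, and $H,G$ are analytic near $\{Y(0)\}\times\mathbb R$. The reduced equation $\dot Y=H(Y,0)$ has the solution $(t,\bar z,\bar Z)$.

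*Step 2: the expansion in $\mu$.* The solution of (9) is analytic in $(\tau,\mu)$ near $(0,0)$. Write $Y=\sum\mu^jY_j(\tau)$ and $s=\sum\mu^js_j(\tau)$. With $\sigma=e^{-\tau}$, we have $Y_0=Y(0)$ and $s_0=s(0)\sigma$.

Let $\mathcal A$ be the ring of functions of $\sigma$ that are analytic on $[0,1]$. A function of the form $\sum_{l\le j}\tau^la_l(\sigma)$ with $a_l\in\mathcal A$ is said to have *degree at most $j$*. Its coefficients $a_l$ are unique, as one sees by comparing the terms $\tau^le^{-k\tau}$ as $\tau\to\infty$.

Let $\mathcal R$ be the ring of formal series $\sum\mu^jf_j$ in which each $f_j$ has degree at most $j$. The *symbol* of such a series is

$$[f]=\sum_j t^j\cdot(\text{coefficient of }\tau^j\text{ in }f_j)\ \in\ \mathcal A[[t]].$$

The symbol is a ring homomorphism, and $[\mu]=0$. Taylor expansion about $(Y_0,s_0)$ shows that substitution into analytic functions preserves $\mathcal R$ and commutes with the symbol.

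For $a\in\mathcal A$, write $a=a(0)+\sigma a_1$ with $a_1\in\mathcal A$. Integration by parts and induction on $l$ give

$$\int_0^\tau\tau'^{\,l}a(e^{-\tau'})\,d\tau'=\frac{a(0)\,\tau^{l+1}}{l+1}+(\text{degree}\le l), \tag{10}$$

because $\sigma a_1$ has an antiderivative in $\tau$ that lies in $\sigma\mathcal A$. Applying (10) to $a_1$ gives

$$e^{-\tau}\!\int_0^\tau e^{\tau'}\tau'^{\,l}a(e^{-\tau'})\,d\tau'=\frac{a_1(0)\,\sigma\,\tau^{l+1}}{l+1}+(\text{degree}\le l). \tag{11}$$

For $j\ge1$, the functions $Y_j$ and $s_j$ are obtained by applying the integrals (10) and (11) to the coefficients of $\mu^{j-1}$ in $H(Y,s)$ and $G(Y,s)$, respectively. By induction, $Y$ and $s$ have entries in $\mathcal R$.

By (11), $[s]=\sigma w(t)$ for some $w\in\mathbb R[[t]]$, and $w(0)=s(0)\neq0$. By (10), $[Y]$ does not depend on $\sigma$, and it solves $D[Y]=H([Y],0)$. Hence $[Y]$ is the Taylor series of $(t,\bar z,\bar Z)$, and

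$$[x]=\bar x(t)+\sigma w(t)\,bk_p,\qquad [Z]=\bar Z(t). \tag{12}$$

*Step 3: passing a relation to the symbol.* Suppose that (6) holds for every $\mu>0$. The Taylor coefficients in $\tau$ of $\psi$ and $Z^\top\psi$ are polynomials in $\mu$. The relevant maximal minors vanish for all $\mu>0$, hence identically. So (6) has a solution $(C(\mu),d(\mu))$ that is polynomial in $\mu$. After dividing by a power of $\mu$, its value $(C_0,d_0)$ at $\mu=0$ is nonzero, and $C_0\perp\mathcal N$.

Write $\psi(x,t)=(x,r(t),-\phi(x))$. The relation holds in $\mathcal R$, and by (12) its symbol is

$$\big(C_0+d_0\bar Z(t)\big)^\top\psi\big(\bar x(t)+\sigma w(t)bk_p,\ t\big)=0 . \tag{13}$$

Set $\sigma=0$. The resulting identity of Taylor series extends to $[0,\infty)$ by analyticity. Lemma 2 and (b) then give $d_0=0$.

Now write $C_0^\top\psi=h(z,\xi_n)+\rho r(t)$. Differentiate (13) $k$ times in $\sigma$ at $\sigma=0$, and divide by the invertible series $w^k$. This shows that $h+\rho r$ and all its derivatives in $\xi_n$ vanish along the test motion. By analyticity in $\xi_n$,

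$$h(\bar z(t),\eta)+\rho r(t)=0\qquad\text{for all }t\ge0,\ \eta\in\mathbb R .$$

By (a), each $h(\cdot,\eta_j)$ is constant, and this constant equals $-\rho r$. The choice of the heights gives $h+\rho r\equiv0$. Thus $C_0\in\mathcal N$, so $C_0=0$, a contradiction.

Hence, for some $\mu>0$, the chosen initial gain lies outside $\mathcal B_g$. ∎

### 4.3 Combined Adaptive Control without an Excitation Assumption

Fix $T>0$ and instants $0<t_{(1)}<t_{(2)}<\cdots$ that increase to $T$. Run the Gram–Schmidt algorithm of Patel and Maity (2025) at these instants, with both thresholds set to zero. It then records a sample of $\varphi_f$ exactly when that sample is independent of those already recorded.

**Corollary 1.** *Consider the combined controller with this schedule, and let $\alpha,\kappa$ be as in Proposition 1.*

1. *For a linear plant satisfying Assumption 1 and a tempered command, every initial condition satisfies*
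$$\|e(t)\|\le\alpha e^{-\kappa(t-T)}\|\chi(0)\|,\qquad t\ge0. \tag{14}$$
*Unless the gradient loop leaves the gains constant, the plant is identified before time $T$, and (14) holds with $\chi(t)$ in place of $e(t)$.*
2. *Under the hypotheses of Theorem 2, part 1, the plant is identified before time $T$ for almost every initial gain. For those gains, (14) holds with $\chi(t)$ in place of $e(t)$.*

*Proof.* If the algorithm finishes, then $t_q<T$ and (5) applies.

If it never finishes, the system is the gradient loop for all time, and some $a\ne0$ satisfies $a^\top\varphi_f(t_{(k)})=0$ for all $k$. These zeros accumulate at $T$, where $\varphi_f$ is analytic. So $a^\top\varphi_f\equiv0$, and hence $a^\top\varphi\equiv0$.

In part 2, this places $\hat K(0)$ in the null set $\mathcal B_1$. In part 1, Theorem 1 shows that the gains are constant. Then (4) reduces to

$$D(e^\top Pe)=-e^\top Qe\le-2\kappa\,e^\top Pe,$$

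which implies (14). ∎

**Remark 3.** The corollary concerns exact data. Suppose $\varphi$ is finitely exciting. The finitely many samples that complete the memory have positive norms and residuals, so all sufficiently small positive thresholds give the same outcome. How small they must be depends on the initial condition, and we claim no uniform robustness to noise.

## 5. Examples

Both examples are solved exactly, so no simulation is involved. Both use the reference model $\ddot y_r+2\dot y_r+y_r=r$.

### 5.1 A Benchmark That Is Always Exciting

The plant simulated by Patel and Maity (2025) is

$$\ddot y=y+2(u-0.1\dot y^2),$$

with $x=(y,\dot y)$, $\phi=\dot y^2$ and $Q=I$. Here $2\varepsilon=e_1+e_2$.

**Proposition 2.** *Let $r\neq0$ be constant and let $x_r(0)=0$. Then $\varphi$ is finitely exciting on every interval, for every $x(0)$, $\hat K(0)$ and $g>0$.*

*Proof.* By Proposition 1, $y\to r$ and $\dot y\to0$. Suppose that $a_1y+a_2\dot y+a_3\dot y^2+a_uu\equiv0$ is a nontrivial relation.

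If $a_u=0$, the limit gives $a_1=0$. Then $\dot y$ is constant, hence zero, and $u=-y/2$. If $a_u\ne0$, then $\ddot y$ is a linear combination of $y,\dot y,\dot y^2$. The coefficient of $y$ must vanish, since otherwise $\ddot y$ would have a nonzero limit.

In both cases $u\equiv K_0^\top\psi$ for a constant $K_0$, and $v=\dot y$ solves $\dot v=\gamma_1v+\gamma_2v^2$ for some constants $\gamma_1,\gamma_2$.

By (4), $|\dot V|$ is at most a constant times $V$. So the closed-loop solution extends analytically to all negative times, and these identities hold on $\mathbb R$. By Lemma 2, $\hat k_r$ is bounded on $\mathbb R$. Since $\dot{\hat k}_r=-gr\varepsilon$, so is $\int_0^t\varepsilon$. On the other hand,

$$2\varepsilon=y+v-r+re^{-t}.$$

Suppose first that $\gamma_2\ne0$ or $v\equiv0$. Then $v$ is bounded, because it exists on the whole line, and so $y+v=O(|t|)$. Otherwise $v=v(0)e^{\gamma_1t}$ with $\gamma_1<0$, and

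$$y+v-r=v(0)(1+1/\gamma_1)e^{\gamma_1t},$$

which vanishes when $\gamma_1=-1$. In neither case can the term $re^{-t}$ be cancelled. So $\int_0^t\varepsilon$ is unbounded as $t\to-\infty$, a contradiction. ∎

Thus, when the reference model starts at rest, a failed identification run on this benchmark with a nonzero step cannot be attributed to a violation of the FE condition.

### 5.2 Moving Gains without Excitation

**Proposition 3.** *There is a second-order plant with a cubic $\phi$, satisfying Assumptions 1 and 2, and a trajectory of its gradient loop with $g=1$ and $r\equiv0$, along which the gains move at every instant but $\varphi$ is not finitely exciting. Its initial state is not a multiple of $b$.*

*Proof.* Take the plant $\ddot y=u$, so that $\theta=0$ and $k_p=1$, and let $x_r\equiv0$. Choose the state coordinates and the nonlinearities as

$$x=\Big(\sqrt{8/3}\;y,\ \ \frac{y+9\dot y}{\sqrt3}\Big),\qquad \phi=\big(y+\dot y+4y^3,\ \ 4y\dot y-y^2\big).$$

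Let $x^\top Px=3y^2+2y\dot y+\dot y^2$. This corresponds to $x^\top Qx=2y^2+2\dot y^2$ and gives $\varepsilon=y+\dot y$.

Put $S=\operatorname{sech}t$ and $U=1-\tanh t$, so that $\dot U=-S^2$ and $S^2=U(2-U)$. Along the curve $y=S$ we have $\varepsilon=SU>0$. Define

$$v=\Big(\sqrt{\tfrac23}\,(U^2-18),\ \ \frac{3U^3-4U^2-9}{\sqrt3},\ \ 0,\ \ U^4-3U^3-3,\ \ S^3U\Big).$$

Differentiation gives

$$\dot v=-SU\Big(\sqrt{8/3}\,S,\ \ \frac{S(9U-8)}{\sqrt3},\ \ 0,\ \ -S(U+4S^2),\ \ S^2(1+4\tanh t)\Big)=-\varepsilon\psi .$$

Using $S^6U^2=U^5(2-U)^3$, direct expansion gives $\|v\|^2\equiv252$. Since $\varepsilon>0$, it follows that $v^\top\psi\equiv0$.

The function $y-2y^3$ is a linear combination of $x_1,x_2,\phi_1$, so it equals $K_0^\top\psi$ for a constant $K_0$. Set $\hat K=K_0+v$. This satisfies the adaptation law (2) and yields

$$u=S-2S^3=\ddot S .$$

Hence $(y,\hat K)$ is a closed-loop trajectory, with $y(0)=1$ and $\dot y(0)=0$. Its gains never stop moving, yet $u$ is a fixed linear combination of the other entries of $\varphi$. ∎

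The data of this trajectory fit the plant $\ddot y=ku+(1-k)(y-2y^3)$ for every $k>0$. So no estimator can recover the control effectiveness from them. The set $\mathcal B_1$ in Theorem 2 can therefore contain initial gains that move.

## 6. Conclusion

For controllable linear single-input plants with tempered commands, the gradient law cannot change the gains without also making the whole plant identifiable. With exact data, the FE assumption can therefore be dropped from the tracking guarantee of combined adaptive control. For analytic nonlinear plants, under the hypotheses of Theorem 2, excitation holds for almost every initial gain, and genuine exceptions exist. It remains open whether the dichotomy extends to multi-input linear plants, whether the finitely many exceptional adaptation gains in Theorem 2 can occur, and what the best exponent in Remark 2 is.
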